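# A short derivation of the moments of Hendrickson's conversion gain estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hendrickson's estimator of photon transfer conversion gain rests on one theorem: a certain hypergeometric function $\mathscr T_\nu$ of two independent gamma variables with means $\kappa_1,\kappa_2$ has expectation $(1-(\kappa_2/\kappa_1)^\nu)/(\kappa_1-\kappa_2)$. We prove this on the whole complex strip of admissible $\nu$. After multiplication by the gamma weights, each of the two terms of the estimator is a convolution of powers, or the derivative of one. Its expectation therefore reduces to gamma integrals, with no conditioning and no table of hypergeometric integrals. From the mean we then deduce the reflection formula, the second moment and the monotonicity of the coefficient of variation.

# Chapter 1. Introduction

The conversion gain $g$ of a pixel translates its digital output into a number of electrons. In the photon transfer method it is determined from the relation

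$$
g=\frac{\mu_{\mathrm p}}{\kappa_1-\kappa_2},
$$

where $\mu_{\mathrm p}$ is the increase in mean output under illumination, and $\kappa_1,\kappa_2$ are the output variances with and without illumination. Under normal noise, inserting sample variances in the denominator gives an estimator with no mean. Hendrickson [4] therefore replaced $(\kappa_1-\kappa_2)^{-1}$ by

$$
\tau_\nu(\kappa_1,\kappa_2)=\frac{1-\zeta^\nu}{\kappa_1-\kappa_2},\qquad \zeta=\frac{\kappa_2}{\kappa_1}.
$$

His main theorem [4, Thm. 4] exhibits an unbiased estimator $\mathscr T_\nu$ of $\tau_\nu$. The purpose of this note is to give a simpler proof.

Sections 1.1 and 1.2 fix notation and describe earlier work. Sections 2.1 and 2.2 contain the proof of the main theorem. Section 2.3 uses it to shorten the analysis of dispersion in [4], and Chapter 3 returns to the gain. No result of [4] is used in any proof.

## 1.1 Mathematical preliminaries

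For $c\in\mathbb C$ and $x>0$ put $\varphi_c(x)=x^{c-1}/\Gamma(c)$, which is zero at the poles of $\Gamma$. Then

$$
\varphi_c'=\varphi_{c-1},\qquad x\varphi_c(x)=c\,\varphi_{c+1}(x),\qquad
\int_0^\infty e^{-px}\varphi_c(x)\,dx=p^{-c}\quad(\Re c>0,\ p>0).
\tag{1.1}
$$

We write $(c)_k$ for the rising factorial and $F$ for the Gauss hypergeometric function, continued to $\mathbb C\setminus[1,\infty)$. Besides its defining series we need only Euler's integral

$$
F(1,\beta;\gamma;-v)=(\gamma-1)\int_0^1(1-u)^{\gamma-2}(1+vu)^{-\beta}\,du
\qquad(\Re\gamma>1,\ v>-1).
\tag{1.2}
$$

It follows by expanding $(1+vu)^{-\beta}$ for $|v|<1$ and continuing in $v$.

For $p,q>0$ the double Laplace transform is

$$
\mathcal Lf=\int_0^\infty\!\!\int_0^\infty e^{-px-qy}f(x,y)\,dx\,dy .
$$

If $f$ is continuous and homogeneous of degree $d$, the substitution $(x,y)=(s(1-w),sw)$ gives

$$
\mathcal Lf=\int_0^1 f(1-w,w)\int_0^\infty s^{d+1}e^{-s(p+(q-p)w)}\,ds\,dw .
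\tag{1.3}
$$

Applying this to $|f|$ gives a convergence test.

> **(H)** For such an $f\not\equiv0$, the transform converges absolutely if and only if $\Re d>-2$ and $f$ is integrable along the segment $x+y=1$, $x,y>0$.

Quotients with denominator $q-p$ or $\kappa_1-\kappa_2$ are defined by continuity where the denominator vanishes.

## 1.2 Previous work

The only earlier proof of the main theorem that I know is the original one [4, §2.3]. It conditions on the ratio of the two gamma variables and passes between two beta prime laws. The resulting integrals are taken from a five-parameter hypergeometric entry in the tables of Gradshteyn and Ryzhik (7.512.10). This produces two new hypergeometric functions, which are then reduced to elementary form. The second beta prime law exists only when the first shape parameter exceeds one. The later paper of Hendrickson, Haefner and Preece [5] turns instead to regularized moments of the plug-in estimator.

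Reading unbiasedness as a Laplace transform identity is standard, and [4, §2.1] attempts it for $(\kappa_1-\kappa_2)^{-1}$. The transform of a function of $x+y$ is also classical [2, Ch. 2]; see [3, §5.1] for powers. We compute the case needed in one line. The contribution here is the observation that the mean of $\mathscr T_\nu$ reduces to that computation.

In [4, §2.4] the second moment is found for integer $\nu$ and extended by fractional summation. We use instead the orthogonal expansion method of Abbey and David [1]. Its Laguerre form for a single gamma variable, with coefficients read from a Taylor series, appears in Papadatos [6, Thms. 2.3–2.4]. For monotonicity we keep Hendrickson's idea of writing the normalized coefficients as expectations, but replace his likelihood ratio and contiguous relation arguments by the familiar convexity of power means.

# Chapter 2. Moments of the Estimator for the Reciprocal Difference

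Let $Y_1,Y_2$ be independent gamma variables with known shapes $\alpha_1,\alpha_2>0$ and means $\kappa_1,\kappa_2>0$. Put

$$
X=\alpha_1Y_1,\qquad Y=\alpha_2Y_2,\qquad p=1/\kappa_1,\qquad q=1/\kappa_2 .
$$

Then $X$ and $Y$ have rates $p$ and $q$, so

$$
\mathsf E f(X,Y)=p^{\alpha_1}q^{\alpha_2}\,
\mathcal L\{\varphi_{\alpha_1}(x)\varphi_{\alpha_2}(y)f(x,y)\}.
\tag{2.1}
$$

## 2.1 The kernel $K_{A,B}$

Both terms of the estimator will turn out to be instances of one function.

**Definition 1.** For $A\in\mathbb C$, $\Re B>0$ and $x,y>0$, let

$$
K_{A,B}(x,y)=\varphi_{A-1}(x)\,\varphi_B(y)\,F(1,2-A;B;-y/x).
$$

**Lemma 1.** *If $\Re A>0$, $\Re B>0$ and $\Re(A+B)>1$, then $\mathcal LK_{A,B}$ converges absolutely and*

$$
\mathcal LK_{A,B}=q^{1-B}\,\frac{p^{1-A}-q^{1-A}}{q-p}.
\tag{2.2}
$$

*Proof.* First let $\Re B>1$. Euler's integral (1.2), with $t=yu$, reads

$$
K_{A,B}(x,y)=\int_0^y\varphi_{A-1}(x+t)\,\varphi_{B-1}(y-t)\,dt .
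$$

Put $y=t+r$. The transform factors, and (1.1) and (1.3) give

$$
\begin{aligned}
\mathcal LK_{A,B}
&=\int_0^\infty e^{-qr}\varphi_{B-1}(r)\,dr\;
\int_0^\infty\!\!\int_0^\infty e^{-px-qt}\varphi_{A-1}(x+t)\,dx\,dt\\
&=q^{1-B}\,(A-1)\int_0^1\bigl(p+(q-p)w\bigr)^{-A}\,dw .
\end{aligned}
$$

This is (2.2). Both factors converge absolutely, because $\Re B>1$ and $\Re A>0$, so Fubini's theorem applies.

Now let $0<\Re B\le1$, so that the lemma is already known for $K_{A,B+1}$. For $y<x$ the series for $F$ reads

$$
K_{A,B}=\sum_{k\ge0}\varphi_{A-1-k}(x)\varphi_{B+k}(y).
$$

Applying (1.1) term by term, and noting that $(A-2-k)+(B+k)=A+B-2$, we get

$$
\partial_yK_{A,B+1}=K_{A,B},\qquad
(x+y)K_{A,B}=(A-1)\varphi_A(x)\varphi_B(y)+(A+B-2)K_{A,B+1}.
$$

By analyticity these identities hold for all $x,y>0$.

In the second identity, both terms on the right are integrable along $x+y=1$: one is a beta integrand, and the other is covered by (H) and the first case. So $K_{A,B}$ is integrable there too. Its degree is $A+B-3$, so its transform converges absolutely by (H).

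The first identity and $K_{A,B+1}(x,0^+)=0$ give $K_{A,B+1}(x,y)=\int_0^yK_{A,B}(x,t)\,dt$. Hence $\mathcal LK_{A,B}=q\,\mathcal LK_{A,B+1}$ by Fubini's theorem, which is again (2.2). $\square$

## 2.2 The estimator $\mathscr T_\nu$

The following is the estimator of [4], with its "sine-modulated incomplete hypergeometric function" written out.

**Definition 2.** For $\Re\nu>-\alpha_2$, let $\mathscr T_\nu=H_0(X,Y)-H_\nu(X,Y)$, where

$$
H_\nu(x,y)=\frac{\Gamma(\alpha_1)\Gamma(\alpha_2)}{\Gamma(\alpha_1-\nu-1)\Gamma(\alpha_2+\nu)}\,
\frac{y^\nu}{x^{\nu+1}}\,F\!\left(1,2-\alpha_1+\nu;\alpha_2+\nu;-\frac yx\right).
$$

**Theorem 1** (Main theorem, [4, Thm. 4]). *Let $\alpha_1+\alpha_2>1$, and let $\nu\in\mathbb C$ satisfy $-\alpha_2<\Re\nu<\alpha_1$. Then for all $\kappa_1,\kappa_2>0$ the estimator $\mathscr T_\nu$ is integrable and*

$$
\mathsf E\mathscr T_\nu=\frac{1-\zeta^\nu}{\kappa_1-\kappa_2}.
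$$

*Proof.* The two definitions give $\varphi_{\alpha_1}(x)\varphi_{\alpha_2}(y)H_\nu=K_{\alpha_1-\nu,\alpha_2+\nu}$, and our hypotheses are exactly those of Lemma 1 for this kernel. Since $p/q=\zeta$ and $(q-p)/(pq)=\kappa_1-\kappa_2$, equation (2.1) yields

$$
\mathsf EH_\nu
=p^{\alpha_1}q^{1-\nu}\,\frac{p^{1-\alpha_1+\nu}-q^{1-\alpha_1+\nu}}{q-p}
=\frac{\zeta^\nu-\zeta^{\alpha_1-1}}{\kappa_1-\kappa_2}.
$$

Subtract this from the same formula at $\nu=0$. $\square$

**Remark 1** (No generality is lost). The condition $\alpha_1+\alpha_2>1$ is not printed in [4, Thm. 4], but the proof there uses it. It is necessary except in the trivial case $\mathscr T_0=0$.

Indeed, suppose $\alpha_1+\alpha_2\le1$ and $\nu\ne0$. As $y\to0$, $H_0(1,y)$ tends to $\alpha_1-1\neq0$, whereas $H_\nu(1,y)=Cy^\nu(1+O(y))$ has no finite nonzero limit. Thus $\mathscr T_\nu\not\equiv0$. The function $\varphi_{\alpha_1}\varphi_{\alpha_2}\mathscr T_\nu$ has degree $\alpha_1+\alpha_2-3\le-2$, so $\mathsf E|\mathscr T_\nu|=\infty$ by (H).

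This completes the treatment of the main theorem. The remaining results are consequences of it.

**Corollary 1** (Reflection formula, [4, Thm. 5]). *Under the hypotheses of Theorem 1,*

$$
\mathscr T_\nu(x,y;\alpha_1,\alpha_2)=-\mathscr T_{-\nu}(y,x;\alpha_2,\alpha_1).
$$

*Proof.* Since $\tau_\nu(\kappa_1,\kappa_2)=-\tau_{-\nu}(\kappa_2,\kappa_1)$, the two sides have equal means for all $p,q>0$. By (2.1) and the uniqueness theorem for absolutely convergent Laplace transforms, they agree almost everywhere. Both are continuous, so they agree everywhere. $\square$

## 2.3 Measures of dispersion

From now on $\nu$ is real. For integers $i,j\ge0$ define

$$
D(t)=\zeta+(1-\zeta)t,\qquad J_{ij}=\int_0^1t^{i+j}D(t)^{-i-\nu-1}\,dt,
$$

$$
a_i=\frac{(1+\nu)_i^2}{(\alpha_1)_i\,i!},\qquad b_j=\frac{(1-\nu)_j^2}{(\alpha_2)_j\,j!}.
$$

### 2.3.1 Variance

The second moment is determined by the Taylor coefficients of the mean, so we compute these first.

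**Lemma 2.** *For small $r,s$ we have $\tau_\nu(\kappa_1(1-r),\kappa_2(1-s))=\sum_{i,j\ge0}c_{ij}r^is^j$, where*

$$
c_{ij}=\frac{\nu\zeta^\nu}{\kappa_1}\,\frac{(1+\nu)_i(1-\nu)_j}{i!\,j!}\,J_{ij}.
$$

*Proof.* The function $R(t)=\zeta(1-st)/(D(t)-rt)$ satisfies

$$
R(0)=1,\qquad R(1)=\zeta\,\frac{1-s}{1-r},\qquad
R'(t)=-\zeta\,\frac{(1-r)-\zeta(1-s)}{(D(t)-rt)^2}.
$$

Integrating $(R^\nu)'$ over $[0,1]$ therefore gives

$$
\tau_\nu(\kappa_1(1-r),\kappa_2(1-s))
=\frac{\nu\zeta^\nu}{\kappa_1}\int_0^1(D(t)-rt)^{-\nu-1}(1-st)^{\nu-1}\,dt .
$$

Expand both factors by the binomial series. For small $r,s$ the convergence is uniform in $t$, since $D\ge\min(1,\zeta)$. $\square$

We also use the following standard facts [7, (5.1.1), (5.1.9), Thm. 5.7.1]. For $\alpha>0$, the Laguerre polynomials $L_i^{(\alpha-1)}$ form an orthogonal basis of $L^2$ for the gamma law with shape $\alpha$ and scale $1$. Their squared norms are $(\alpha)_i/i!$, and

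$$
\sum_{i\ge0}L_i^{(\alpha-1)}(\xi)\,r^i=(1-r)^{-\alpha}e^{-\xi r/(1-r)}\qquad(|r|<1).
\tag{2.3}
$$

The right side is the likelihood ratio of scale $1-r$ to scale $1$. The series also converges in $L^2$, because $\sum_i(\alpha)_ir^{2i}/i!<\infty$.

**Theorem 2** (Second moment, [4, Thm. 9]). *If $\alpha_1+\alpha_2>2$ and $-\alpha_2<2\nu<\alpha_1$, then $\mathsf E\mathscr T_\nu^2$ is finite for all $\kappa_1,\kappa_2>0$, and*

$$
\mathsf E\mathscr T_\nu^2=\frac{\nu^2\zeta^{2\nu}}{\kappa_1^2}\sum_{i,j\ge0}a_ib_jJ_{ij}^2 .
\tag{2.4}
$$

*The sum equals*

$$
\int_0^1\!\!\int_0^1
F\!\left(1+\nu,1+\nu;\alpha_1;\frac{tt'}{D(t)D(t')}\right)
\frac{F(1-\nu,1-\nu;\alpha_2;tt')}{(D(t)D(t'))^{\nu+1}}\,dt\,dt'.
$$

*Proof.* There is a constant $C$ such that

$$
|\mathscr T_\nu(x,y)|\le C\,\frac{1+(y/x)^\nu}{x+y}.
$$

For $y\le x$ this holds because the hypergeometric factors in Definition 2 are bounded. For $y\ge x$ it then follows from Corollary 1. On the segment $(x,y)=(1-w,w)$, the function $\varphi_{\alpha_1}\varphi_{\alpha_2}\mathscr T_\nu^2$ is thus at most a constant times

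$$
(1-w)^{\alpha_1-1}w^{\alpha_2-1}+(1-w)^{\alpha_1-2\nu-1}w^{\alpha_2+2\nu-1},
$$

which is integrable. Its degree is $\alpha_1+\alpha_2-4>-2$, so (H) gives $\mathsf E\mathscr T_\nu^2<\infty$.

Now take the inner product of $\mathscr T_\nu$ with the product of the two likelihood ratios (2.3). Theorem 1, applied at the shifted parameters, gives

$$
\tau_\nu(\kappa_1(1-r),\kappa_2(1-s))
=\sum_{i,j\ge0}\mathsf E\bigl[\mathscr T_\nu\,L_i^{(\alpha_1-1)}(pX)\,L_j^{(\alpha_2-1)}(qY)\bigr]\,r^is^j .
$$

These expectations are therefore the $c_{ij}$ of Lemma 2. Parseval's identity gives

$$
\mathsf E\mathscr T_\nu^2=\sum_{i,j\ge0}\frac{i!\,j!}{(\alpha_1)_i(\alpha_2)_j}\,c_{ij}^2,
$$

which is (2.4). For the integral form, write $J_{ij}^2$ as a double integral and sum the nonnegative terms under the integral sign. $\square$

**Remark 2.** By (1.2), the functions $g_{n,\omega}$ of [4] satisfy $g_{i+j,i}=(-1)^j\nu\zeta^\nu(1+\nu)_i(1-\nu)_jJ_{ij}$. So (2.4) agrees term by term with the series given there. The integrals agree on putting $t=1-x$ and $t'=1-y$.

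### 2.3.2 Coefficient of variation

For $\nu\neq0$ let $\mathsf{CV}\mathscr T_\nu=(\mathsf{Var}\,\mathscr T_\nu)^{1/2}/\mathsf E\mathscr T_\nu$. The mean is $c_{00}=\nu\zeta^\nu J_{00}/\kappa_1$, which has the sign of $\nu$. By (2.4),

$$
\mathsf{CV}^2\mathscr T_\nu=\sum_{(i,j)\ne(0,0)}a_ib_j\,m_{ij}^2,\qquad m_{ij}=\frac{J_{ij}}{J_{00}}>0 .
\tag{2.5}
$$

This depends on the unknown parameters only through $\zeta$. Its monotonicity is what yields the exact confidence intervals for $|\mathsf{CV}\mathscr T_\nu|$ in [4, §2.5].

**Theorem 3** (Monotonicity, [4, Thm. 11]). *Under the hypotheses of Theorem 2, if $|\nu|>1$ then $\partial_\zeta\mathsf{CV}\mathscr T_\nu>0$ for every $\zeta>0$.*

*Proof.* Change variables from $t$ to $u=J_{00}^{-1}\int_0^tD(v)^{-\nu-1}dv$. Then

$$
m_{ij}=\int_0^1(t/D)^i\,t^j\,du .
$$

As functions of $u$ and $\zeta$, both $D$ and $N=\zeta/D$ are power means of $1$ and $\zeta$:

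$$
D=\bigl(u+(1-u)\zeta^{-\nu}\bigr)^{-1/\nu},\qquad N=\bigl(1-u+u\zeta^\nu\bigr)^{1/\nu}.
$$

Fix $u\in(0,1)$, regard $D$ and $N$ as functions of $\zeta$, and let primes denote $\zeta$-derivatives. Then

$$
N''=(\nu-1)u(1-u)\zeta^{\nu-2}N^{1-2\nu},\qquad
D''=-(\nu+1)u(1-u)\zeta^{-\nu-2}D^{1+2\nu}.
$$

The relation $D=\zeta+(1-\zeta)t$ expresses $t/D$ and $1-t$ as slopes of chords:

$$
\frac tD=\frac{N-1}{\zeta-1}=\int_0^1N'(1+\theta(\zeta-1))\,d\theta,\qquad
1-t=\frac{D-1}{\zeta-1}=\int_0^1D'(1+\theta(\zeta-1))\,d\theta .
$$

The integral expressions remain valid at $\zeta=1$ and are smooth in $(u,\zeta)\in[0,1]\times(0,\infty)$. They show that $\partial_\zeta(t/D)$ has the sign of $\nu-1$, and that $\partial_\zeta t$ has the sign of $\nu+1$. For $|\nu|>1$, it follows that $\partial_\zeta m_{ij}$ is nonzero and has the sign of $\nu$ whenever $(i,j)\ne(0,0)$.

The sum (2.5) is smooth in $\zeta$, since by (2.1) the second moment is $p^{\alpha_1}q^{\alpha_2}$ times a Laplace transform that converges for all $p,q>0$. All its terms are monotone in the same direction. The term $a_1m_{10}^2$ has a nonzero derivative, because $a_1=(1+\nu)^2/\alpha_1>0$. Hence $\partial_\zeta\mathsf{CV}^2\mathscr T_\nu$ is nonzero and has the sign of $\nu$. Dividing by $2\,\mathsf{CV}\mathscr T_\nu$, which has the same sign, proves the claim. $\square$

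# Chapter 3. Conversion Gain Estimation

Take independent normal samples of sizes $n_1,n_2\ge2$ from a pixel under illumination and in darkness, with $\kappa_1>\kappa_2$. The sample variances $Y_1,Y_2$ follow the model of Chapter 2 with $\alpha_i=(n_i-1)/2$. Let $\bar P$ be the difference of the sample means. Hendrickson's gain estimator is $\mathscr G_\nu=\bar P\,\mathscr T_\nu$.

**Corollary 2** (cf. [4, Thm. 15]). *Under the hypotheses of Theorem 1, $\mathsf E\mathscr G_\nu=(1-\zeta^\nu)g$. Under those of Theorem 2,*

$$
\mathsf{Var}\,\mathscr G_\nu=\left(\mu_{\mathrm p}^2+\frac{\kappa_1}{n_1}+\frac{\kappa_2}{n_2}\right)\mathsf E\mathscr T_\nu^2-(1-\zeta^\nu)^2g^2 .
$$

*Proof.* For normal samples, $\bar P$ is independent of $(Y_1,Y_2)$, so the moments of the product factor. Its mean is $\mu_{\mathrm p}$ and its variance is $\kappa_1/n_1+\kappa_2/n_2$. $\square$

# Chapter 4. Conclusions

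The unbiasedness of $\mathscr T_\nu$ comes from the convolution in Lemma 1, whose transform requires two gamma integrals and the integral of a power. When $\nu>0$ and there are at least four dark observations, the first case of that lemma is all that is needed. One shift of a parameter covers the rest of the complex strip and all shapes with $\alpha_1+\alpha_2>1$, a condition that cannot be dropped.

Once the mean is known, uniqueness of the Laplace transform gives the reflection formula, Parseval's identity gives the variance, and convexity gives the monotonicity of the coefficient of variation. None of these steps needs fractional summation or Lerch transcendents.
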